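\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[The fifth moment threshold at the edge]
{Local Laws for Sparse Sample Covariance Matrices\\ at the edge: the fifth moment threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study sparse sample covariance matrices $\mathbf X\mathbf X^*$ with i.i.d.\ untruncated entries, aspect ratio separated from $0$ and $1$, and on average $d$ retained entries per row, $\log n\ll d\le n^{1/7}$. We determine how far towards the upper edge the bulk local Marchenko--Pastur law of G\"otze, Tikhomirov and Timushev extends. For $\im z\ge d^6/n$, five moments give the law on the whole support, with the exact order of the error. With $4+\delta$ moments, $0\le\delta<1$, it holds up to distance $d^{-(2+\delta)/3}$ from the edges. An example shows that this exponent and the error bound are optimal at the upper edge. For a lacunary entry distribution and suitable $d$, the square-root edge is replaced by a profile given by a cubic equation, and this profile can vanish on an interval inside the Marchenko--Pastur support.
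\end{abstract}

\maketitle

\section{Introduction}
A sparse sample covariance matrix describes data in which most observations are missing. Its eigenvalues are also the squared singular values of a weighted random bipartite graph. When the mean number $d$ of retained entries in a row grows, the spectrum follows the Marchenko--Pastur law. A local law says on which scales, and with what error, this remains true.

For light-tailed entries, local laws are known up to the spectral edges. See \cite{EKYY,HKM} for Erd\H os--R\'enyi graphs and \cite{HLS} for sample covariance matrices. The last paper, which assumes $d\ge n^\varepsilon$, also finds that sparsity moves the edges by an amount of order $1/d$. With only $4+\delta$ moments, a law reaching the edges was obtained in \cite{TT} for entries truncated at a level of order $d^{2/(4+\delta)}$. G\"otze, Tikhomirov and Timushev \cite{GTT} removed the truncation by the method of Aggarwal \cite{Agg}, but only at a fixed distance from the edges.

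We show that the truncation and the separation from the edges cannot be dropped together if $\delta<1$, and that they can if $\delta\ge1$. For $\delta<1$ we find the optimal exponents for the separation and for the error at the upper edge. We work with $\log n\ll d\le n^{1/7}$ and at scales $\im z\ge d^6/n$. This is more restrictive than the scale $n^{-1}\log^4n$ of \cite{GTT}, but only by a power of $\log n$ when $d$ is polylogarithmic.

The number five has a simple heuristic explanation. An entry whose size is a particular multiple of $\sqrt d$ acts as a critical spike in the sense of Baik, Ben Arous and P\'ech\'e \cite{BBP}. If a proportion $\gamma$ of the rows contain such an entry, the error $\Lambda$ of the Stieltjes transform at the edge satisfies $|\Lambda|^2\approx 1/d+\gamma/|\Lambda|$. So $|\Lambda|\approx d^{-1/2}+\gamma^{1/3}$. A tail of index $\alpha$ permits $\gamma\approx d^{1-\alpha/2}$, and the second term then dominates exactly when $\alpha<5$.

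That large entries act as spikes is known from work on extreme eigenvalues \cite{TY,Dia,Han}. The passage from a soft edge to a cusp under many nearly critical spikes is known in Gaussian models \cite{AFM}, and we do not claim the limiting cubic equation itself as new. A related first-order expansion in the density of defects, for a different model, appears in \cite{KP}. To our knowledge, the effect of critical entries on the local law, and the resulting moment threshold, have not been established before.

\section{Main results}
Let $X_{jk}$, $1\le j\le n$, $1\le k\le m$, be independent copies of a real random variable $X$ whose law does not depend on $n$. Let $\xi_{jk}$ be Bernoulli variables with mean $p=p_n$, independent of each other and of the $X_{jk}$. Put $y=n/m$, $d=mp$ and
$$
\mathbf X=\frac1{\sqrt d}(\xi_{jk}X_{jk}),\qquad
\mathbf V=\begin{bmatrix}\mathbf O&\mathbf X\\ \mathbf X^*&\mathbf O\end{bmatrix},\qquad
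\mathbf R=(\mathbf V-z\mathbf I)^{-1},
$$
where $z=u+iv$, $v>0$. If $\lambda_1,\dots,\lambda_n$ are the singular values of $\mathbf X$, let
$$
s_n(z)=\frac1{2n}\sum_{j=1}^n\Big(\frac1{\lambda_j-z}+\frac1{-\lambda_j-z}\Big)=\frac1n\sum_{j=1}^nR_{jj}.
$$
Put $\lambda_\pm=1\pm\sqrt y$. Let $S_y(z)$ be the Stieltjes transform of the symmetrized Marchenko--Pastur density
$$
\frac1{2\pi y|x|}\sqrt{(x^2-\lambda_-^2)(\lambda_+^2-x^2)},\qquad \lambda_-\le|x|\le\lambda_+,
$$
and let $\Lambda_n=s_n-S_y$. We use two conditions:
\begin{itemize}
\item $(A0)$: $y_0\le y\le1-y_0$ for some $y_0>0$, $d/\log n\to\infty$, and $d\le n^{1/7}$;
\item $(A1)$: $\E X=0$, $\E X^2=1$ and $M:=\E X^4<\infty$.
\end{itemize}
Define
$$
\kappa=\min_\pm\big||u|-\lambda_\pm\big|,\qquad
\beta=\sqrt{\kappa+v+\frac1d},\qquad
\gamma=\E X^2\min\Big\{1,\frac{X^4}{d^2}\Big\},
$$
and the regions
\begin{align*}
\mathcal D&=\{z:\ \lambda_--v\le|u|\le\lambda_++v,\ \ d^6/n\le v\le1\},\\
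\mathcal D(K)&=\{z\in\mathcal D:\ \beta^3\ge K\gamma\},\qquad K\ge1.
\end{align*}
For large $n$ we have
\begin{equation}\label{gam}
\frac1{2d^2}\le\gamma\le\frac Md.
\end{equation}
Moreover, by dominated convergence, for $0\le\delta\le1$,
\begin{equation}\label{gam2}
\E|X|^{4+\delta}<\infty\quad\Longrightarrow\quad\gamma=o(d^{-1-\delta/2}).
\end{equation}

For comparison we recall the earlier estimates, restricted to $(A0)$, $(A1)$ and to $\mathcal D$, where their terms containing $1/(nv)$ are negligible. They are not used in our proofs.

\begin{thm}[{\cite{TT}; \cite[Theorems 2.1 and 2.2]{GTT}}]\label{old}
Let $\E|X|^{4+\delta}<\infty$, $\delta>0$, and $np\ge c\log^{4(4+\delta)/\delta}n$. For every $Q\ge1$ and $z\in\mathcal D$ the following hold with probability $1-O(n^{-Q})$, with constants depending on $Q$.
\begin{enumerate}
\item[(i)] If $\lambda_-+\mu\le|u|\le\lambda_+-\mu$ for a fixed $\mu>0$, then $|\Lambda_n|\le C_\mu d^{-1}\log n$.
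\item[(ii)] If $|X|\le C(np)^{2/(4+\delta)}$ and $\kappa+v\ge Cd^{-1}\log n$, then $|\Lambda_n|\le C/(d\beta)$.
\end{enumerate}
\end{thm}

Without truncation a second error term appears.

\begin{thm}\label{upper}
Assume $(A0)$ and $(A1)$. There are $K,C,c>0$, depending only on $y_0$ and $M$, such that for large $n$, with probability at least $1-e^{-cd}$,
\begin{equation}\label{ub}
|\Lambda_n(z)|\le C\Big(\frac1{d\beta}+\frac\gamma{\beta^2}\Big)\qquad\text{for all }z\in\mathcal D(K).
\end{equation}
\end{thm}

\begin{cor}\label{cor}
Assume $(A0)$ and $(A1)$. For large $n$ the following hold with probability at least $1-e^{-cd}$.
\begin{enumerate}
\item[(i)] If $\E|X|^{4+\delta}<\infty$ with $0\le\delta<1$, then uniformly over $z\in\mathcal D$ with $\kappa+v\ge d^{-(2+\delta)/3}$,
$$
|\Lambda_n|\le C\Big(\frac1{d\beta}+\frac1{d^{1+\delta/2}\beta^2}\Big)\qquad\text{and}\qquad \Lambda_n=o(\im S_y).
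$$
\item[(ii)] If $\E|X|^5<\infty$, then $c/(d\beta)\le|\Lambda_n|\le C/(d\beta)$ for all $z\in\mathcal D$.
\end{enumerate}
\end{cor}

Our main result is an example showing that these statements are optimal. Fix $\alpha\in(4,5)$ and $\Delta\in\mathbb R$. Let $X$ be symmetric, with
\begin{equation}\label{law}
\Pr\{|X|=x_l\}=(1-2^{-\alpha})2^{-\alpha l},\qquad x_l=2^lx_0,\quad l=0,1,\dots,
\end{equation}
where $x_0$ is determined by $\E X^2=1$. All moments of order less than $\alpha$ are finite. Put $a_l=x_l^2\Pr\{|X|=x_l\}$. Let $y_0\le y\le1-y_0$, take integers $\nu=\nu_n$ with $4^\nu/\log n\to\infty$ and $4^\nu=o(n^{1/7})$, and set
\begin{equation}\label{tune}
\theta=\Big(\frac{ya_\nu}{\lambda_+}\Big)^{1/3},\qquad
\eta=\frac{\lambda_+\theta^2}{2\sqrt y},\qquad
d=mp=\frac{x_\nu^2}{\sqrt y+\lambda_+\theta\Delta}.
\end{equation}
Then $d\asymp4^\nu$, so $(A0)$ holds and the sparsity can be prescribed up to a bounded factor. Summing geometric series gives
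\begin{equation}\label{theta}
\theta^3\asymp\gamma\asymp d^{1-\alpha/2},\qquad d\theta^2\asymp d^{(5-\alpha)/3}\to\infty .
\end{equation}
For $\omega$ in the upper half-plane $\mathbb C^+$, let $\phi_\Delta(\omega)$ be the unique solution in $\mathbb C^+$ of
\begin{equation}\label{cubic}
\phi^2+\frac1{\phi-\Delta}=\omega .
\end{equation}

\begin{thm}\label{main}
For the model \eqref{law}--\eqref{tune} the following hold almost surely.
\begin{enumerate}
\item[(i)] The bound \eqref{ub} is attained. There is $c=c(y_0,\alpha,\Delta)>0$ such that for large $n$ and all $z\in\mathcal D(K)$ with $|z-\lambda_+|\le c$,
$$
|\Lambda_n(z)|\ge c\Big(\frac1{d\beta}+\frac\gamma{\beta^2}\Big).
$$
\item[(ii)] Locally uniformly in $\omega\in\mathbb C^+$,
$$
\frac y\theta\,\Lambda_n(\lambda_++\eta\omega)\to\phi_\Delta(\omega)-\sqrt\omega\ne0 .
$$
\item[(iii)] For every bounded interval $I$,
$$
\frac y{2n\theta\eta}\,\#\{j:\lambda_j\in\lambda_++\eta I\}\to\frac1\pi\int_I\im\phi_\Delta(x+i0)\,dx .
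$$
For $\Delta=2$ the limiting density vanishes on $[-\frac5{12},0]$.
\end{enumerate}
\end{thm}

In (iii) the Marchenko--Pastur law predicts the density $\pi^{-1}\sqrt{-x}$ for $x<0$. It therefore fails to leading order at distance $\eta\asymp d^{-(\alpha-2)/3}$ from the edge. Letting $\alpha\downarrow4+\delta$ shows that neither $(2+\delta)/3$ nor $1+\delta/2$ can be increased in Corollary \ref{cor}(i).

At $z=\lambda_++i\eta$, part (ii) shows that $|\Lambda_n|$ exceeds $1/(d\beta)$ by a factor of order $d^{(5-\alpha)/3}$. So the exponent $5$ in Corollary \ref{cor}(ii) cannot be lowered. Taking $d$ at least a large power of $\log n$, we also see that Theorem \ref{old}(ii) is false without truncation for every $\delta<1$. We do not claim that the term $\gamma/\beta^2$ is needed at the lower edge.

\begin{rem}
Corollary \ref{cor}(ii) covers bounded entries and gives $|\Lambda_n|\asymp d^{-1/2}$ at $z=\lambda_++i/d$, in agreement with the edge shift of \cite{HLS}. The part of \cite[Theorem 2.1]{GTT} not recalled above gives, as printed, $O(d^{-3/4}\log^{1/2}n)$ at this point, and so needs correction.
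\end{rem}

\subsection*{Organization}
In \textbf{Section \ref{s3}} we deduce the results from a corrected self-consistent equation. In \textbf{Section \ref{s4}} we prove this equation by descent in $v$. As in \cite{Agg,ADK}, only most of the diagonal resolvent entries are close to their typical value. Here the others can be of order $1/\beta$, and their contribution has to be computed. \textbf{Section \ref{s5}} contains three auxiliary inequalities. Bounding $R_{jj}$ through the imaginary part of a quadratic form, and linearizing that form with a Gaussian vector, are ideas used in \cite{BG}. The proof of Lemma \ref{conc} is a version of Stein's method for concentration \cite{Cha}.

\subsection*{Notation}
The letters $C,c$ denote positive constants depending on $y_0$ and $M$, and also on $\alpha,\Delta$ in the example. The symbols $O(\cdot)$ and $\asymp$ refer to such constants, and $n$ is always large. By the symmetry $z\mapsto-\bar z$ we assume $u\ge0$. On $\mathcal D$ we have $d^{-1/2}\le\beta\le2$.

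Let $\mathbb T_1=\{1,\dots,n\}$ and $\mathbb T_2=\{n+1,\dots,n+m\}$. The pair $(\mathbb A,\mathbb B)$ is either $(\mathbb T_1,\mathbb T_2)$ or $(\mathbb T_2,\mathbb T_1)$, and $\langle\cdot\rangle_{\mathbb A}$ is the average over $j\in\mathbb A$. For $j\in\mathbb A$ put $\mathbf h_j=(V_{jk})_{k\in\mathbb B}$, and let $\mathbf R^{(j)}$ be the resolvent of $\mathbf V$ without its $j$th row and column. It is independent of $\mathbf h_j$. Let $\mathbf h=(h_k)_{k\in\mathbb B}$ be a copy of $\mathbf h_j$ independent of $\mathbf V$. The symbols $\E_h$ and $\Pr_h$ refer to $\mathbf h$ alone. With $\varphi(x)=\min\{x,x^3\}$,
\begin{equation}\label{hmom}
\E h_k=0,\qquad \E h_k^2=\frac1m,\qquad \E h_k^4=\frac M{md},\qquad \E\varphi(h_k^2)=\frac\gamma m .
\end{equation}
We use the Schur complement and Ward identities
\begin{equation}\label{schur}
\begin{gathered}
-\frac1{R_{jj}}=z+\mathbf h_j^T\mathbf R^{(j)}\mathbf h_j,\qquad
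R_{kl}-R^{(j)}_{kl}=\frac{R_{kj}R_{jl}}{R_{jj}},\\
\sum_k|R_{jk}|^2=\frac{\im R_{jj}}v,
\end{gathered}
\end{equation}
and their consequence
\begin{equation}\label{minor}
\sum_{k\ne j}|R_{kk}-R^{(j)}_{kk}|\le\frac1v .
\end{equation}

\section{Proofs of Theorems \ref{upper} and \ref{main}}\label{s3}
Put
$$
\tilde s_n=\langle R_{jj}\rangle_{\mathbb T_2}=ys_n-\frac{1-y}z,\qquad \tilde S_y=yS_y-\frac{1-y}z,
$$
so that $S_y(z+\tilde S_y)=\tilde S_y(z+yS_y)=-1$. Define
$$
b=z-\frac{1-y}z+2yS_y,\qquad b_n=z-\frac{1-y}z+2ys_n,\qquad T_n=1+s_n(z+\tilde s_n).
$$
Direct computation gives
\begin{equation}\label{alg}
\begin{gathered}
b^2=\frac{(z^2-\lambda_-^2)(z^2-\lambda_+^2)}{z^2},\qquad b_n^2=b^2+4yT_n,\\
\Lambda_n=\frac{b_n-b}{2y}=\frac{2T_n}{b_n+b}.
\end{gathered}
\end{equation}
Note that $\im\tilde s_n\ge y\im s_n$ and $\im b_n\ge2y\im s_n$. These formulas and the square-root behaviour of the limiting density give the standard estimates
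\begin{equation}\label{std}
|z|\asymp|S_y|\asymp|\tilde S_y|\asymp1,\qquad |b|\asymp\im b\asymp\im S_y\asymp\sqrt{\kappa+v}\qquad(z\in\mathcal D).
\end{equation}
Let $\lambda_\pm$ be the edge nearer to $u$. Since $2\tilde s_n=b_n-2-(z-\lambda_-)(z-\lambda_+)/z$,
\begin{equation}\label{edge}
z=\lambda_\pm+O(\beta^2),\qquad \tilde s_n=-1+\tfrac12b_n+O(\beta^2).
\end{equation}
Finally, put
$$
\zeta=-\frac{\tilde s_n}{z+\tilde s_n},\qquad
\mathcal K=\zeta^2\E_X\frac{X^4}{d-\zeta X^2},\qquad
\mathcal E=\frac1{d^{3/2}}+\frac\gamma{\beta^2\sqrt d},
$$
where $\E_X$ acts only on a copy of $X$ independent of $\mathbf V$. The following theorem is proved in Section \ref{s4}.

\begin{thm}\label{key}
Assume $(A0)$ and $(A1)$. There is $K$ such that with probability at least $1-e^{-cd}$, for all $z\in\mathcal D(K)$,
\begin{gather}
|\tilde s_n|\asymp|z+\tilde s_n|\asymp1,\qquad \im s_n\ge c\beta,\label{k1}\\
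T_n=-\mathcal K+O(\mathcal E),\label{k2}\\
|b_n|\asymp\im b_n\asymp\beta.\label{k3}
\end{gather}
\end{thm}

Let $M_d=\E X^4\mathbb I\{X^2\le d\}$. For large $n$ we have $\frac12\le M_d\le M$.

\begin{lem}\label{det}
If \eqref{k1} and \eqref{k2} hold at a point $z\in\mathcal D(1)$, then the inequality in \eqref{ub} holds at $z$, and
\begin{equation}\label{Tn}
T_n=-\frac{\zeta^2M_d}d+O\Big(\frac\gamma\beta+\frac1{d^{3/2}}\Big),\qquad \zeta=\pm\frac1{\sqrt y}+O(\beta).
\end{equation}
\end{lem}
\begin{proof}
For $t\ge0$,
\begin{equation}\label{den}
1-t\zeta=\frac{z+(1+t)\tilde s_n}{z+\tilde s_n},\qquad\text{so}\qquad|1-t\zeta|\ge c(1+t)\beta .
\end{equation}
Therefore $t/(1-t\zeta)=t\,\mathbb I\{t\le1\}+O(\beta^{-1}\min\{1,t^2\})$. Take $t=X^2/d$, multiply by $\zeta^2X^2$ and apply $\E_X$. This gives $\mathcal K=\zeta^2M_d/d+O(\gamma/\beta)$, and the formula for $T_n$ follows because $\beta\sqrt d\ge1$.

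Since $\im(b_n+b)\ge c\beta$, \eqref{alg} now gives \eqref{ub}. In particular $|\Lambda_n|\le C\beta$ and $|b_n|\le C\beta$. The formula for $\zeta$ then follows from \eqref{edge}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper} and Corollary \ref{cor}]
The theorem follows from Theorem \ref{key} and Lemma \ref{det}.

In the region of Corollary \ref{cor}(i), \eqref{gam2} gives $\gamma/\beta^3\to0$. There we also have $d\beta^2\to\infty$ and $\beta\asymp\im S_y$. Hence (i) follows from \eqref{ub}.

In case (ii), $\gamma=o(d^{-3/2})$. So $\mathcal D(K)=\mathcal D$ for large $n$, and $\gamma/\beta=o(1/d)$. By \eqref{k1} and \eqref{Tn}, $|T_n|\asymp1/d$. By \eqref{std} and \eqref{k3}, $|b_n+b|\asymp\beta$. It remains to apply \eqref{alg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By the Borel--Cantelli lemma, almost surely the conclusions of Theorem \ref{key} hold for all large $n$. The rest of the proof is deterministic.

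(i) Let $z\in\mathcal D(K)$ be close to $\lambda_+$, so that $\beta$ is small. By \eqref{theta}, $\theta\le C\beta$. Put $J=1/d+\gamma/\beta$ and $t_l=x_l^2/d=4^{l-\nu}t_\nu$. Then
$$
\mathcal K=\zeta^2\sum_{l\ge0}\frac{a_lt_l}{1-t_l\zeta},\qquad 1+t_\nu=\lambda_+(1+\theta\Delta).
$$
By \eqref{Tn}, $y\zeta^2=1+O(\beta)$ and $t_\nu\zeta=1+O(\beta)$. Hence $|1-t_l\zeta|\ge c(1+t_l)$ for $l\ne\nu$, and
$$
\sum_{l\ne\nu}\frac{a_lt_l}{1-t_l\zeta}=\sum_{l<\nu}a_lt_l+O(\gamma)=\frac Md+O(\gamma).
$$
The last step uses $\sum_{l\ge\nu}a_lt_l\asymp a_\nu$, which holds because $\alpha>4$.

For the term $l=\nu$, put $W=\frac12b_n-\theta\Delta$. By \eqref{k3}, $|W|\asymp\im W\asymp\beta$. From \eqref{edge} and \eqref{den},
$$
1-t_\nu\zeta=\frac{\lambda_+W+O(\beta^2)}{\sqrt y+O(\beta)}=\frac{\lambda_+W}{\sqrt y}\,(1+O(\beta)).
$$
Since $\mathcal E\le CJ/(\beta\sqrt d)$, equation \eqref{k2} becomes
\begin{equation}\label{ex}
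-yT_n=\frac Md+\frac{\theta^3}W+O\Big(\Big(\beta+\frac1{\beta\sqrt d}\Big)J\Big).
\end{equation}
The first term is positive. The second has modulus of order $\gamma/\beta$ and argument in $[-\pi+c,-c]$. Their sum therefore has modulus of order $J$. By \eqref{theta}, $\beta\sqrt d\to\infty$. So $|T_n|\asymp J$ when $\beta$ is small enough, and \eqref{alg} proves (i).

(ii) We first check that $\phi_\Delta$ is well defined. For $\omega\in\mathbb C^+$ the monic cubic $(\phi^2-\omega)(\phi-\Delta)+1$ has no real roots, so its number of roots in $\mathbb C^+$ does not depend on $\omega$. For $\omega=iL$, $L\to\infty$, the roots are $\pm\sqrt\omega+o(1)$ and $\Delta+1/\omega+o(1/L)$. Thus there is exactly one root in $\mathbb C^+$. It is simple, and hence analytic in $\omega$.

Put $z=\lambda_++\eta\omega$ and
$$
\phi_n(\omega)=\frac y\theta\Big(s_n(z)+\frac1{\sqrt y}\Big).
$$
This is an analytic map of $\mathbb C^+$ into itself. Locally uniformly in $\omega$,
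\begin{equation}\label{resc}
\frac{b_n}{2\theta}=\phi_n(\omega)+o(1),\qquad \frac b{2\theta}=\sqrt\omega+o(1).
\end{equation}
Fix $\omega$ with $\re\omega<0$ and $\im\omega>L$, where $L$ is a large constant. By \eqref{theta} and $d^6/n\le1/d$, we have $z\in\mathcal D(K)$ for large $n$, and $\beta\asymp\theta|\omega|^{1/2}$. By \eqref{k3}, $\phi_n(\omega)$ stays in a compact subset of $\mathbb C^+$. Divide $b_n^2=b^2+4yT_n$ by $4\theta^2$, and use \eqref{ex} and $d\theta^2\to\infty$. The result is
$$
\phi_n(\omega)^2=\omega-\frac1{\phi_n(\omega)-\Delta}+o(1).
$$
So $\phi_n\to\phi_\Delta$ pointwise on an open set. Vitali's theorem, applied to the bounded functions $1/(\phi_n+i)$, gives locally uniform convergence on $\mathbb C^+$. Now (ii) follows from \eqref{alg} and \eqref{resc}. The limit is nonzero because \eqref{cubic} excludes $\phi^2=\omega$.

(iii) The measure in the Nevanlinna representation of $\phi_n$ puts mass $y/(2n\theta\eta)$ at each point $(\pm\lambda_j-\lambda_+)/\eta$. The points with the minus sign tend to $-\infty$. Pointwise convergence of Nevanlinna functions implies vague convergence of their measures. As a root of a monic cubic, $\phi_\Delta$ is bounded on bounded sets, so its measure has the density $\pi^{-1}\im\phi_\Delta(x+i0)$. This proves the convergence in (iii).

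Let $\Delta=2$. On $(-\infty,2)$ the left side of \eqref{cubic} goes from $+\infty$ to $-\infty$. On $[\frac12,1]$ it has positive derivative and increases from $-\frac5{12}$ to $0$. So for $\omega=x\in[-\frac5{12},0]$ all three roots are real, and $\im\phi_2(x+i0)=0$.
\end{proof}

\section{Estimate of $R_{jj}$ and $T_n$}\label{s4}
By \eqref{std} there are $\varepsilon_0,c_0\in(0,\frac13]$ such that, for $z\in\mathcal D$, the inequality $|\Lambda_n|\le\varepsilon_0$ implies
\begin{equation}\label{sep}
3c_0\le|\tilde s_n|,\ |z+\tilde s_n|,\ |z+ys_n|\le C .
\end{equation}

\begin{defn}
For $A\ge2$, let $\mathcal Q(z)$ be the event that
\begin{itemize}
\item $|\Lambda_n|\le\varepsilon_0$ and $\im s_n\le A\beta$;
\item in each of $\mathbb T_1$ and $\mathbb T_2$, at least half of the indices satisfy $\im R_{jj}\ge\beta/A$.
\end{itemize}
Let $\mathcal Q^+(z)$ be the same event with $\varepsilon_0/2$ and $A/2$ in place of $\varepsilon_0$ and $A$.
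\end{defn}

We choose $A$ first, then $K$, and then take $n$ large. In Lemmas \ref{good}--\ref{expand} the constants may depend on $A$, but not on $K$.

For each choice of $(\mathbb A,\mathbb B)$ put
$$
\sigma=\frac1m\sum_{k\in\mathbb B}R_{kk},\quad g_*=-\frac1{z+\sigma},\quad
Y_k=\Big(h_k^2-\frac1m\Big)R_{kk},\quad U=\sum_{k\in\mathbb B}Y_k .
$$
Thus $\sigma=\tilde s_n$ if $\mathbb A=\mathbb T_1$, and $\sigma=ys_n$ otherwise. On $\mathcal Q(z)$ we have \eqref{k1}, $|z+\sigma|\ge3c_0$ and $\im(z+\sigma)\le C\beta$.

Let $H=2A/c_1$, where $c_1\le1$ is the constant of Lemma \ref{ball}. Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $[0,2]$ and $\chi=0$ on $[3,\infty)$. We use four test functions on $\mathbb C$:
\begin{align*}
F_1(g)&=\min\{1,(|g|-1/c_0)_+\},\\
F_2(g)&=\min\{1,|g-g_*|\},\\
F_3(g)&=\min\{1,|g-g_*|+\beta^{-1}|\im(g-g_*)|\},\\
F_4(g)&=g\,\chi(\beta|g|/H).
\end{align*}
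Put $f_i(w)=F_i(-1/(z+w))$, extended by continuity to $w=-z$. Let $\mathcal G$ be the set of points of $\mathcal D(K)$ with $u,v\in n^{-5}\mathbb Z$.

\begin{lem}\label{good}
With probability at least $1-e^{-cd}$ the following hold for all $z\in\mathcal G$ and both choices of $(\mathbb A,\mathbb B)$.
\begin{enumerate}
\item[(a)] If $\mathcal Q(z)$ holds, then $\im(-1/R_{jj})\ge\beta/H$ for all $j$.
\item[(b)] If $\mathcal Q(z)$ holds or $v=1$, then
$$
\big|\langle F_i(R_{jj})\rangle_{\mathbb A}-\E_hf_i(\sigma+U)\big|\le
\begin{cases}Cd^{-9/4},&i=1,2,3,\\ Cd^{-7/4},&i=4.\end{cases}
$$
\end{enumerate}
\end{lem}
\begin{proof}
(a) For $j\in\mathbb A$, let $\mathbf A$ be the restriction of $(2A/\beta)\im\mathbf R^{(j)}$ to $\mathbb B$. This matrix is real, positive semidefinite and independent of $\mathbf h_j$. Also $\|\mathbf A\|\le2A/(\beta v)\le n/d$.

By \eqref{minor}, at most $2A/(\beta v)\le n/4$ indices satisfy $|R_{kk}-R_{kk}^{(j)}|>\beta/(2A)$. So on $\mathcal Q(z)$ at least $n/4$ diagonal entries of $\mathbf A$ are at least $1$. By Lemma \ref{ball}, applied conditionally on $\mathbf R^{(j)}$, the probability that $\mathbf A$ has this property and $\mathbf h_j^T\mathbf A\mathbf h_j\le c_1$ is at most $2e^{-c_1d}$. Outside this event, (a) follows from \eqref{schur}.

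(b) In both cases $|g_*|\le1/(3c_0)$ and $\im\sigma\le C$. First replace $g_*$ in $F_2$ and $F_3$ by a deterministic point $g_0$ of an $n^{-1}$-net of the disc $|g|\le1/c_0$. The functions $F_1$, $F_2$, $F_3$ and $\beta F_4/(3H)$ then satisfy the assumptions of Lemma \ref{conc} with $L\le C/\beta\le C\sqrt d$. For $i\le3$ this uses that $F_i$ is constant outside a disc of bounded radius.

Apply Lemma \ref{conc} with an even $q\in[d,d+2]$. Since $nv\ge d^6$, the error is $O(d^{-9/4})$, except with probability $2e^{-d}$. Returning from the nearest $g_0$ to $g_*$ costs $O(L/n)$. Next, by \eqref{hmom} and \eqref{schur},
$$
\E_h|\mathbf h^T\mathbf R\mathbf h-\sigma-U|^2=\frac2{m^2}\sum_{k\ne l\in\mathbb B}|R_{kl}|^2\le\frac{2\im\sigma}{mv}\le\frac C{d^6}.
$$
So replacing $\mathbf h^T\mathbf R\mathbf h$ by $\sigma+U$ costs $O(d^{-5/2})$. Undoing the normalization of $F_4$ multiplies the error by $O(\sqrt d)$.

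We have excluded $n^{O(1)}$ events in total. Since $d/\log n\to\infty$, a union bound completes the proof.
\end{proof}

In the next three lemmas we work on the event of Lemma \ref{good}, at a point $z\in\mathcal G$ where $\mathcal Q(z)$ holds, and $K$ is large enough in terms of $A$. Since $\im(-1/R_{jj})=\im R_{jj}/|R_{jj}|^2$, part (a) gives
\begin{equation}\label{second}
|R_{jj}|\le\frac H\beta,\qquad \frac1m\sum_{k\in\mathbb B}|R_{kk}|^2\le\frac{H\im\sigma}\beta\le C,\qquad
\sum_{k\in\mathbb B}\E_h|Y_k|^2\le\frac Cd .
\end{equation}
In particular, $\E_h|U'|\le Cd^{-1/2}$ for every partial sum $U'$ of the $Y_k$.

\begin{defn}
An index $j\in\mathbb T_1\cup\mathbb T_2$ is \emph{resonant} if $|R_{jj}|>1+1/c_0$. We write $m\varrho$ for the number of resonant indices.
\end{defn}

\begin{lem}\label{res}
For both choices of $(\mathbb A,\mathbb B)$ and every partial sum $U'$,
\begin{gather}
\varrho\le C\gamma,\qquad \sum_{k\in\mathbb B}\E_h\varphi(|Y_k|)\le C\gamma,\qquad {\Pr}_h\{|U'|>c_0\}\le C\gamma,\label{r1}\\
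\langle|R_{jj}-g_*|\rangle_{\mathbb A}\le Cd^{-1/2}.\label{r2}
\end{gather}
Moreover, at least half of the indices $j\in\mathbb A$ satisfy
\begin{equation}\label{r3}
|\im R_{jj}-\im g_*|\le Cd^{-1/4}\beta .
\end{equation}
\end{lem}
\begin{proof}
We have $\varphi(ax)\le\max\{1,a^3\}\varphi(x)$ and $\varphi(|h_k^2-1/m|)\le\varphi(h_k^2)+m^{-3}$. By \eqref{gam}, \eqref{hmom} and \eqref{second},
$$
\sum_{k\in\mathbb B}\E_h\varphi(|Y_k|)\le\frac{2\gamma}m\sum_{k\in\mathbb B}\max\{1,|R_{kk}|^3\}\le C\gamma\Big(1+\frac\varrho{\beta^3}\Big).
$$
By Lemma \ref{tail} and $d^{-2}\le2\gamma$, the same bound holds for ${\Pr}_h\{|U'|>c_0\}$.

Now $F_1(R_{jj})=1$ for resonant $j$, while $f_1(\sigma+U)=0$ when $|U|\le c_0$. Applying Lemma \ref{good}(b) to both choices of $\mathbb A$, we obtain
$$
\varrho\le C\gamma+\frac{C\gamma}{\beta^3}\,\varrho\le C\gamma+\frac CK\,\varrho .
$$
For $K\ge2C$ this gives $\varrho\le 2C\gamma$, and \eqref{r1} follows.

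Since $f_2(\sigma+U)\le C|U|$, we have $\langle F_2(R_{jj})\rangle_{\mathbb A}\le Cd^{-1/2}$. For non-resonant $j$ we have $|R_{jj}-g_*|\le CF_2(R_{jj})$. The resonant indices contribute at most $C\gamma/\beta\le Cd^{-1/2}$ to the left side of \eqref{r2}, by \eqref{gam}. This proves \eqref{r2}.

Finally, the formula $\im(-1/w)=\im w/|w|^2$ and the bound $\im(z+\sigma)\le C\beta$ give
$$
f_3(\sigma+U)\le C\big(|U|+\beta^{-1}|\im U|\big).
$$
Separating the resonant indices, we find
$$
\E_h|\im U|^2\le\frac M{md}\sum_{k\in\mathbb B}(\im R_{kk})^2\le\frac Cd\Big(\im\sigma+\frac\varrho{\beta^2}\Big)\le\frac{C\beta}d .
$$
Hence $\langle F_3(R_{jj})\rangle_{\mathbb A}\le C(d\beta)^{-1/2}\le Cd^{-1/4}$. Markov's inequality gives \eqref{r3}.
\end{proof}

\begin{lem}\label{expand}
Equation \eqref{k2} holds at $z$.
\end{lem}
\begin{proof}
Take $\mathbb A=\mathbb T_1$, so that $\sigma=\tilde s_n$ and $\zeta=g_*\sigma$. Write $f=f_4$. By \eqref{second} and Lemma \ref{good}(b),
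\begin{equation}\label{start}
s_n=\E_hf(\sigma+U)+O(d^{-7/4}).
\end{equation}
As a function of two real variables, $f$ satisfies
\begin{equation}\label{der}
|D^if(w)|\le C(\beta+|z+w|)^{-1-i},\qquad 0\le i\le3 .
\end{equation}
Put $r(w,Y)=f(w+Y)-f(w)-Df(w)Y$ and $U_k=\sum_{l<k}Y_l$. Under $\E_h$ the variable $Y_k$ is centred and independent of $U_k$. Therefore
\begin{equation}\label{tele}
\E_hf(\sigma+U)=f(\sigma)+\sum_{k\in\mathbb B}\E_hr(\sigma+U_k,Y_k).
\end{equation}
We simplify the sum in three steps.

\emph{Step 1: removing $U_k$.} By \eqref{der} and $|z+\sigma|\ge3c_0$,
$$
|r(\sigma+U_k,Y_k)-r(\sigma,Y_k)|\le C
\begin{cases}
\beta^{-3}|Y_k|^2,&|U_k|>c_0,\\
|U_k||Y_k|^2,&|U_k|\le c_0,\ |Y_k|\le c_0,\\
|U_k|(\beta^{-2}+|Y_k|),&|U_k|\le c_0<|Y_k|.
\end{cases}
$$
The third bound is at most $C\beta^{-2}|U_k|\varphi(|Y_k|)$. By independence, \eqref{second} and \eqref{r1}, the total error is at most
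$$
C\Big(\frac\gamma{d\beta^3}+\frac1{d^{3/2}}+\frac\gamma{\beta^2\sqrt d}\Big)\le C\mathcal E .
$$

\emph{Step 2: replacing $Y_k$ by $h_k^2R_{kk}$.} Treating $|Y|\le c_0$ and $|Y|>c_0$ separately, we get from \eqref{der}
\begin{equation}\label{rb}
|r(\sigma,Y)|\le\frac{C|Y|^2}\beta,\qquad
|D_Yr(\sigma,Y)|\le C\Big(|Y|+\frac{\min\{1,|Y|^2\}}{\beta^2}\Big).
\end{equation}
The second bound is at most $C\beta^{-2}|Y|$. So the $k$th term changes by at most $C\beta^{-2}m^{-1}(h_k^2+1/m)|R_{kk}|^2$. By \eqref{second}, the total expected error is $O(\beta^{-2}m^{-1})=O(\mathcal E)$.

\emph{Step 3: replacing $R_{kk}$ by $\sigma$.} For non-resonant $k$, the second bound in \eqref{rb} gives
$$
|r(\sigma,h_k^2R_{kk})-r(\sigma,h_k^2\sigma)|\le C|R_{kk}-\sigma|\big(h_k^4+\beta^{-2}\varphi(h_k^2)\big).
$$
Since $\sigma$ is the average of $R_{kk}$ over $\mathbb T_2$, estimate \eqref{r2} for that index set implies $\frac1m\sum_{k\in\mathbb T_2}|R_{kk}-\sigma|\le Cd^{-1/2}$. By \eqref{hmom}, these indices contribute at most $Cd^{-1/2}(d^{-1}+\gamma\beta^{-2})=C\mathcal E$.

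For resonant $k$, both terms are $O(\beta^{-3}h_k^4)$ by the first bound in \eqref{rb}. These indices contribute $O(\varrho\beta^{-3}d^{-1})=O(\mathcal E)$.

After these steps the sum in \eqref{tele} has become $d\,\E_Xr(\sigma,t\sigma)$, where $t=X^2/d$. For all $t\ge0$,
$$
|z+\sigma+t\sigma|\ge\im\sigma\ge\frac\beta{2A}\ge\frac\beta H,
$$
so $f(w)=-1/(z+w)$ near every point $\sigma+t\sigma$. Thus $f(\sigma)=g_*$ and
$$
r(\sigma,t\sigma)=\frac{g_*}{1-t\zeta}-g_*-g_*t\zeta=g_*\frac{t^2\zeta^2}{1-t\zeta}.
$$
Equation \eqref{start} now reads $s_n=g_*(1+\mathcal K)+O(\mathcal E)$. Multiplying by $z+\tilde s_n=-1/g_*$ gives \eqref{k2}.
\end{proof}

\begin{lem}\label{improve}
If $A$ is large enough, then \eqref{k3} and $\mathcal Q^+(z)$ hold.
\end{lem}
\begin{proof}
In this proof dependence on $A$ is shown explicitly. By Lemmas \ref{expand} and \ref{det},
$$
|\Lambda_n|\le C_A(d^{-1/2}+\gamma^{1/3})=o(1),\qquad y\zeta^2=1+O_A(\beta).
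$$
Insert \eqref{Tn} into \eqref{alg}, and use $\gamma\le\beta^3/K$ and $\beta\ge d^{-1/2}$. This gives
\begin{equation}\label{shift}
b_n^2=b^2-\frac{4M_d}d+O_A\big((K^{-1}+d^{-1/2})\beta^2\big).
\end{equation}
By \eqref{std}, the argument of $b^2$ lies in $[c,2\pi-c]$. The number $b^2-4M_d/d$ has its argument in the same interval, and its modulus is of order $|b|^2+1/d\asymp\beta^2$. Take $K$ and $n$ large in terms of $A$. Since $\im b_n>0$, \eqref{shift} then yields \eqref{k3} with constants independent of $A$.

We have $2y\im s_n\le\im b_n$ and $2y\im s_n=\im b_n+O(\beta^2)$. Hence $\im s_n\le C\beta$, and $\im s_n\ge c\beta$ if $\beta$ is below a small constant. For larger $\beta$, the lower bound follows from \eqref{std} and $\Lambda_n=o(1)$. By \eqref{sep},
$$
\im g_*=\frac{\im(z+\sigma)}{|z+\sigma|^2}\ge c\im s_n\ge c\beta
$$
for both choices of $\mathbb A$. By \eqref{r3}, for large $n$ at least half of the indices of $\mathbb A$ satisfy $\im R_{jj}\ge c\beta/2$. The constants $c,C$ in this paragraph do not depend on $A$, so $\mathcal Q^+(z)$ holds if $A$ was chosen large enough.
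\end{proof}

\begin{proof}[Proof of Theorem \ref{key}]
We work on the event of Lemma \ref{good}. First let $z\in\mathcal G$ and $v=1$. Then $|R_{jj}|\le1$, $|z+\sigma|\ge1$ and $\E_h|U|\le Cd^{-1/2}$. Lemma \ref{good}(b) for $F_2$ gives $\langle|R_{jj}-g_*|\rangle_{\mathbb A}=o(1)$. For $\mathbb A=\mathbb T_1$ this implies $T_n=o(1)$, and hence $\Lambda_n=o(1)$ by \eqref{alg} and \eqref{std}. Also $\im s_n\le1\le\beta$ and $\im g_*\ge c$. So $\mathcal Q(z)$ holds if $A$ is large.

If $z\in\mathcal G$ and $v<1$, then $z+in^{-5}\in\mathcal G$. The functions $R_{jj}$ and $S_y$ are $n^2$-Lipschitz for $v\ge1/n$, and $\beta$ is $\sqrt d$-Lipschitz. Therefore $\mathcal Q^+(z+in^{-5})$ implies $\mathcal Q(z)$. By Lemma \ref{improve} and downward induction in $v$, the event $\mathcal Q(z)$ holds at all points of $\mathcal G$. So \eqref{k1}--\eqref{k3} hold on $\mathcal G$.

Every point of $\mathcal D(K)$ is within $O(n^{-5})$ of $\mathcal G$. Over this distance $s_n$, $\tilde s_n$, $b_n$ and $T_n$ change by $O(n^{-3})$. By \eqref{den}, $\mathcal K$ changes by $O(\beta^{-2}n^{-3})$. These changes are $o(\mathcal E)$ and $o(\beta)$, so \eqref{k1}--\eqref{k3} extend to $\mathcal D(K)$.
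\end{proof}

\section{Appendix}\label{s5}
\begin{lem}\label{conc}
Let $0<v\le1$ and $L\ge1$. Let $F:\mathbb C\to\mathbb C$ be deterministic with $|F|\le1$, and suppose that $F$ and $f(w)=F(-1/(z+w))$ are $L$-Lipschitz. Then for every even $q\ge2$,
$$
\Pr\Big\{\big|\langle F(R_{jj})\rangle_{\mathbb A}-\E_hf(\mathbf h^T\mathbf R\mathbf h)\big|>C\sqrt{\frac{qL}{nv}}\Big\}\le2e^{-q}.
$$
\end{lem}
\begin{proof}
It suffices to treat real $F$. Put $\Psi=\E_hf(\mathbf h^T\mathbf R\mathbf h)$, $\Psi_j=\E_hf(\mathbf h^T\mathbf R^{(j)}\mathbf h)$ and
$$
Z=\langle F(R_{jj})\rangle_{\mathbb A}-\Psi,\qquad
Z_j=\frac1{|\mathbb A|}\sum_{l\in\mathbb A\setminus\{j\}}F(R^{(j)}_{ll})-\Psi_j .
$$
By \eqref{schur},
$$
|\Psi-\Psi_j|\le\frac L{|R_{jj}|}\E_h\Big|\sum_{k\in\mathbb B}h_kR_{kj}\Big|^2\le\frac L{mv}.
$$
Together with \eqref{minor}, this gives $|Z-Z_j|\le\varepsilon:=3L/(nv)$.

The variable $Z_j$ does not depend on $\mathbf h_j$, and the expectation of $F(R_{jj})$ over $\mathbf h_j$ is $\Psi_j$. Hence
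$$
\E Z^q=\Big\langle\E(\Psi_j-\Psi)Z^{q-1}+\E\big(F(R_{jj})-\Psi_j\big)\big(Z^{q-1}-Z_j^{q-1}\big)\Big\rangle_{\mathbb A}.
$$
Let $N=(\E Z^q)^{1/q}\le2$. The inequalities of H\"older and Minkowski give
$$
N^q\le\varepsilon N^{q-1}+2q\varepsilon(N+\varepsilon)^{q-2}.
$$
If $N\ge q\varepsilon$, then $(N+\varepsilon)^{q-2}\le eN^{q-2}$, and so $N^2\le7q\varepsilon$. Otherwise $N^2\le2N\le2q\varepsilon$. Markov's inequality now gives $\Pr\{|Z|>e\sqrt{7q\varepsilon}\}\le e^{-q}$.
\end{proof}

\begin{lem}\label{ball}
There is $c_1=c_1(y_0,M)\in(0,1]$ with the following property. Let $p\le\frac12$, and let $\mathbf A$ be a deterministic real positive semidefinite matrix indexed by $\mathbb B$. Suppose that $\|\mathbf A\|\le n/d$ and that $A_{kk}\ge1$ for at least $n/4$ indices. Then
$$
\Pr\{\mathbf h^T\mathbf A\mathbf h\le c_1\}\le2e^{-c_1d}.
$$
\end{lem}
\begin{proof}
The function $\psi(x)=1-\E\cos(xX)$ is nonnegative and $1$-Lipschitz, and
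$$
\big|\E e^{ix\sqrt d\,h_k}\big|^2\le1-2p(1-p)\psi(x)\le e^{-p\psi(x)}.
$$
Let $\mathbf g$ be a centred Gaussian vector with covariance $\mathbf A$, independent of $\mathbf h$. Put $G=\sum_k\psi(g_k)$. Then
$$
\E e^{-d\,\mathbf h^T\mathbf A\mathbf h/2}=\E e^{i\sqrt d\,\mathbf h^T\mathbf g}\le\E e^{-pG/2}.
$$
The Paley--Zygmund inequality gives $\Pr\{X^2\ge\frac12\}\ge1/(4M)$. So $\E\psi(g_k)=1-\E e^{-A_{kk}X^2/2}\ge c$ whenever $A_{kk}\ge1$, and $\E G\ge cn$.

As a function of a standard Gaussian vector, $G$ is $\sqrt{m\|\mathbf A\|}$-Lipschitz. Gaussian concentration gives
$$
\Pr\{G\le\tfrac12\E G\}\le\exp\Big(-\frac{(\E G)^2}{8m\|\mathbf A\|}\Big)\le e^{-cd}.
$$
Since $np\asymp d$, it follows that $\E e^{-d\,\mathbf h^T\mathbf A\mathbf h/2}\le2e^{-2c_1d}$ for a suitable $c_1$. Markov's inequality completes the proof.
\end{proof}

\begin{lem}\label{tail}
For independent centred complex random variables $Y_k$ and any $a>0$,
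$$
\Pr\Big\{\Big|\sum_kY_k\Big|>a\Big\}\le C_a\Big(\Big(\sum_k\E|Y_k|^2\Big)^2+\sum_k\E\varphi(|Y_k|)\Big).
$$
\end{lem}
\begin{proof}
Write $Y_k=Y_k'+Y_k''$, where $Y_k'$ and $Y_k''$ are the centred versions of $Y_k\mathbb I\{|Y_k|\le1\}$ and $Y_k\mathbb I\{|Y_k|>1\}$. Then $\E|\sum_kY_k''|\le2\sum_k\E\varphi(|Y_k|)$ and
$$
\E\Big|\sum_kY_k'\Big|^4\le3\Big(\sum_k\E|Y_k|^2\Big)^2+16\sum_k\E\varphi(|Y_k|).
$$
Apply Markov's inequality to each of the two sums.
\end{proof}

\end{document}
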